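\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}

\title{Finite Windows Suffice without Filter Stability:\\ Horizon-Free RL for POMDPs and Games with Private Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for reinforcement learning with a finite window of observations usually assume that the Bayes filter forgets its prior, and they deteriorate as the discount factor tends to one. We obtain guarantees with neither limitation, from reward feedback and a connectivity condition on the hidden transition graph. In every weakly communicating POMDP with reward feedback, a window of length $l$ loses $O(\sqrt{D/l})$ per step for every discount factor, where $D$ depends only on the hidden transitions. Our main theorem shows that finite windows suffice even against an opponent with private actions and private observations. Specifically, every ergodic zero-sum stochastic game with reward feedback has a uniform value, whatever else the players observe. This value is computable, and window policies of an explicit length approach it. Without such hypotheses the value need not exist, and approximating it is undecidable already for POMDPs. Finally, we show that a model-free softmax policy algorithm attains the value along a single trajectory.
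\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), the agent sees only noisy measurements of the state. Such problems are modeled as Partially Observable Markov Decision Processes (POMDPs). When another decision maker with its own measurements works against the agent, as in poker or network security, the model becomes a partially observable stochastic game. In both cases an optimal action may depend on the whole past.

The common remedy is to keep a window of recent actions and observations and to run an RL algorithm on it. Kara and Y\"uksel \cite{kara} and Cayci, He and Srikant \cite{cayci} analyzed this approach under filter stability. Anjarlekar, Etesami and Srikant \cite{aes} studied TD learning and policy optimization on the \emph{Superstate} MDP, whose states are windows of length $l$. They assume that every Bayes update contracts total variation by a factor $1-\rho$, and they bound the approximation error in terms of $(1-\rho)^l$.

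These results lead to a more basic question: \emph{Does the filter have to forget in order for a finite window to be nearly optimal, and can one window length serve every horizon?} Three obstacles stand in the way of an answer:
\begin{itemize}
\item The contraction in \cite{aes} fails if a single action leaves the hidden state unchanged and the sensor has full support.
\item For fixed $l$, the bound of \cite[Theorem 2]{aes} becomes trivial as the discount factor $\gamma$ tends to one. Some hypothesis is needed in this limit, since the long-run value of a general POMDP cannot be approximated by any algorithm \cite{madani}.
\item Against a privately informed opponent, the filter must also track the opponent's history, so its stability is no longer a property of the model. The long-run value may then fail to exist \cite{aumann,ziliotto}.
\end{itemize}
We avoid beliefs altogether. Our argument uses information that an RL agent already has, namely its own rewards. Our contributions are the following:
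\begin{itemize}
\item \textbf{The long-run value of games with private observations:} Suppose that each player receives an unbiased sample of the reward, and that the players cannot confine the state to two disjoint sets. We prove that the uniform value exists, does not depend on the initial information, and can be computed to any accuracy. Window policies of an explicit length are nearly optimal for every discount factor (Theorem \ref{thm:game}). The players need not share any observation. The condition on the transitions is the classical ergodicity condition for fully observed games, and it is necessary for this conclusion.

\item \textbf{A horizon-free bound for POMDPs:} For a single agent, the condition says that the hidden MDP is weakly communicating. We show that a window of length $O(D/\epsilon^2)$ loses at most $\epsilon$ per step, for all sensors and all discount factors (Theorem \ref{thm:pomdp}). The estimate behind this bound is optimal up to a constant.

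\item \textbf{Policy optimization without resets:} A softmax policy algorithm on windows has regret $O(\sqrt T)$ for fixed $l$, plus the window error, along one trajectory and against any opponent (Theorem \ref{thm:regret}).

\item \textbf{Arbitrary transitions with action noise:} Any positive amount of action noise makes the connectivity condition unnecessary. Every finite game with reward feedback and noisy actions has a computable uniform value, which window policies approach (Corollary \ref{cor:noise}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Finite windows under filter stability:} The approach of \cite{kara,cayci,aes} has recently been extended to model-based learning \cite{jordan}, neural critics \cite{huang}, constraints \cite{zaccaria}, and potential games with decoupled dynamics \cite{jordan2}. These works rely on filter stability. Golowich, Moitra and Rohatgi \cite{gmr1,gmr2} derive stability from a rank condition on the sensor. Short windows predict well in every hidden Markov model \cite{sharan}, but small prediction errors can accumulate over a long control horizon.

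\medskip
\noindent\textbf{POMDPs with long horizons:} Every finite POMDP has a uniform value \cite{rsv} and nearly optimal finite-memory policies \cite{csz}, with no computable bound on the memory. Approximation is possible in special classes, such as revealing POMDPs \cite{asadi}. The closest single-agent work is that of Even-Dar, Kakade and Mansour \cite{evendar}, who learn connected POMDPs from one trajectory. Their rate depends on a horizon time of the optimal policy. Theorem \ref{thm:pomdp} bounds the horizon that is needed in terms of the hidden transitions alone. We borrow their use of a random walk in place of a reset.

\medskip
\noindent\textbf{Stochastic games with signals:} The uniform value exists under full observation \cite{mn}. It can fail to exist with private information on both sides \cite{aumann}, and even with public signals \cite{ziliotto}. Positive results cover a better informed player who controls the transitions \cite{renault,gov}, and symmetric information under ergodicity or Doeblin conditions \cite{clsz1,clsz2}. A limit value exists when the players privately observe independent uncontrolled chains \cite{gr}. Megiddo \cite{megiddo} showed that observed payoffs let a player attain the value of an unknown, fixed matrix game. To our knowledge, no earlier result gives a uniform value for all ergodic games with reward feedback and arbitrary private signals. The ergodicity condition comes from the fully observed theory \cite{gurvich,agh}.

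\medskip
\noindent\textbf{Techniques from online learning:} Our algorithm is Exp4 \cite{auer} on a tree of histories, implemented as in \cite{kozuno,farina}. Its regret analysis is standard. What is new is that the benchmark it competes with is nearly optimal. Periodic policies for POMDPs are studied in \cite{sinha}, and Lemma \ref{lem:path} is in the spirit of the pathwise martingale inequalities of \cite{acciaio}.

\section{Problem Description and Prior Results}

\subsection{Model and Notation}
We use one model for both POMDPs and games. All sets are finite, and logarithms are natural.
\begin{itemize}
\item The hidden state $s_t$ lies in $\mathcal S$, where $|\mathcal S|=n$, and $s_0\sim\boldsymbol\pi_0$. At time $t$ the agent picks $a_t\in\mathcal A$, where $|\mathcal A|\ge2$. At the same time, the opponent picks $u_t\in\mathcal U$. A \emph{POMDP} is the case $|\mathcal U|=1$.
\item The triple $(s_{t+1},y_{t+1},z_{t+1})$ is drawn from a kernel $\mathcal P(\cdot\mid s_t,a_t,u_t)$. The agent sees only $y_{t+1}\in\mathcal Y$, and the opponent sees only $z_{t+1}\in\mathcal Z$. We write $\mathcal P(s'\mid s,a,u)$ for the marginal law of the next state.
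\item The opponent pays the agent $r_t=r(s_t,a_t,u_t)\in[0,1]$. We set $R_t=\sum_{i<t}r_i$.
\item The agent's history is $H_t=\{a_0,y_1,\ldots,a_{t-1},y_t\}$, and a policy $\mu$ maps histories to distributions on $\mathcal A$. The opponent's histories and policies $\nu$ are defined in the same way. We write $\E_s^{\mu,\nu}$ for the expectation when $s_0=s$.
\item A \emph{stopping rule} of a player is a stopping time for that player's own history.
\item The \emph{full past} at time $t$ consists of $s_0,\ldots,s_t$, both histories, and all private random draws made so far. Given the full past, the rest of the play is a play from $s_t$ under some pair of policies. Hence a guarantee that holds from every state and against every policy also holds conditionally on the full past. We use this fact throughout.
\end{itemize}

\subsection{Discounted and Long-Run Values}
For $\gamma\in[0,1)$, define
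\[
V_\gamma^{\mu}=\inf_\nu\E^{\mu,\nu}_{\boldsymbol\pi_0}\Big[\sum_{t\ge0}\gamma^tr_t\Big],\qquad V_\gamma^*=\sup_\mu V^\mu_\gamma .
\]
The loss of $\mu$ per step is $(1-\gamma)(V^*_\gamma-V^\mu_\gamma)$.

The agent \emph{guarantees} $v$ if, for every $\epsilon>0$, there are $\mu$ and $T_0$ such that $\E_{\boldsymbol\pi_0}^{\mu,\nu}R_T\ge(v-\epsilon)T$ for all $T\ge T_0$ and all $\nu$. Guarantees of the opponent are defined symmetrically. A number that both players guarantee is called the \emph{uniform value}. When it exists, it equals $\lim_{\gamma\to1}(1-\gamma)V_\gamma^*$.

\subsection{Known Results on Existence and Computation}
\begin{theorem}\label{thm:prior}
The following statements are known.
\begin{enumerate}
\item (See \cite{msz}.) Following a policy is equivalent to privately drawing a deterministic policy at random, and conversely. Every finite zero-sum matrix game has a value and optimal mixed strategies. The discounted game has a value and optimal policies.
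\item Every POMDP has a uniform value \cite{rsv}, but no algorithm approximates it for all POMDPs \cite{madani}.
\item There is a game in which $(1-\gamma)V^*_\gamma$ has no limit as $\gamma\to1$ \cite{ziliotto}.
\end{enumerate}
\end{theorem}
Our proofs use only the first of these statements.

\section{Algorithm and Theoretical Results}

We first reduce the quality of window policies to a single quantity. We then bound this quantity and use the bound for learning. All proofs are in Appendix \ref{app:proofs}.

\subsection{Window Policies and the Restart Gap}
\begin{definition}
An \emph{$l$-window policy} chooses $a_t$ using only $t$ and the last $l$ action-observation pairs of $H_t$ (all of them if $t<l$). It is \emph{stationary} if it does not use $t$.
\end{definition}
Stationary window policies are the Superstate policies of \cite{aes}.

A player who discards its history can do no worse than if the other player had secretly chosen the current state. This suggests defining
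\begin{equation}\label{eq:gap}
\Vlo_t=\max_\mu\min_{s,\nu}\E_s^{\mu,\nu}R_t,\qquad
\Vup_t=\min_\nu\max_{s,\mu}\E_s^{\mu,\nu}R_t,\qquad
\Delta_l=\max_{1\le t\le l}\big(\Vup_t-\Vlo_t\big).
\end{equation}
We call $\Delta_l$ the \emph{restart gap}, and we put $g=\inf_{t\ge1}\Vup_t/t$. The next lemma holds in every model.

\begin{lemma}\label{lem:window}
We have $\Vlo_t\le gt\le\Vup_t$ for all $t$. Moreover, the following hold for every $l\ge1$.
\begin{enumerate}
\item[(a)] There are $l$-window policies $\bar\mu$ and $\bar\nu$ such that, for all $s,T,\mu,\nu$,
\[
\E_s^{\bar\mu,\nu}R_T\ge gT-(T/l+2)\Delta_l,\qquad \E_s^{\mu,\bar\nu}R_T\le gT+(T/l+2)\Delta_l .
\]
\item[(b)] For every $\gamma$ and $\boldsymbol\pi_0$, some $l$-window policy $\mu$ has $(1-\gamma)(V^*_\gamma-V^\mu_\gamma)\le3\Delta_l/l$.
\item[(c)] For every $N\ge1$, a stationary policy with window $2(N+1)(l+1)+2$ guarantees $g-\frac{\Delta_l}{l}-\frac1{N+1}-\frac1{l+1}$.
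\end{enumerate}
\end{lemma}

\subsection{How small is the restart gap?}
We will show that $\Delta_l=o(l)$ under two assumptions.

\begin{assumption}[Reward Feedback]\label{as:reward}
There are known functions $\hat r:\mathcal Y\to[0,1]$ and $\check r:\mathcal Z\to[0,1]$ such that
\[
\E[\hat r(y_{t+1})\mid s_t,a_t,u_t]=\E[\check r(z_{t+1})\mid s_t,a_t,u_t]=r(s_t,a_t,u_t).
\]
We write $\hat r_t=\hat r(y_{t+1})$ and $\check r_t=\check r(z_{t+1})$.
\end{assumption}

A nonempty set $C\subseteq\mathcal S$ is a \emph{dominion} of the agent if every $s\in C$ has an action $a$ with $\mathcal P(C\mid s,a,u)=1$ for all $u$. Dominions of the opponent are defined symmetrically.

\begin{assumption}[Ergodicity]\label{as:erg}
Every dominion of the agent intersects every dominion of the opponent.
\end{assumption}

\subsection{Intuition about Assumptions \ref{as:reward} and \ref{as:erg}}

Assumption \ref{as:reward} holds whenever the reward is recorded as part of the observation. The TD updates in \cite{aes} already use the reward, although the windows there do not contain it. The assumption also allows the two players to receive different noisy samples. It says nothing about how well they can estimate the state.

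Assumption \ref{as:erg} depends only on which hidden transitions are possible. For a POMDP, it states that the hidden MDP is weakly communicating \cite{puterman}. This allows deterministic dynamics, periodic dynamics, and actions that freeze the state. It holds, in particular, when each transition matrix has a positive Dobrushin coefficient, which is the mixing condition discussed in \cite{aes}. For a game, it holds if one player can reach every state with positive probability whatever the other does. Appendix \ref{app:examples} shows that neither assumption can be dropped.

To state explicit bounds we need a measure of connectivity. A \emph{seeded policy} of a player is a distribution over pairs consisting of an initial state and a deterministic policy. Thus a player with a seeded policy secretly chooses $s_0$.

\begin{definition}\label{def:reach}
An integer $m\ge1$ and a number $p\in(0,1]$ are \emph{reach parameters} if the following holds for each player. Whenever that player uses a seeded policy and the other takes uniformly random actions, the set
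\[
\Big\{s:\ \frac1m\sum_{t=1}^m\Prob(s_t=s)\ge p\Big\}
\]
contains a dominion of the first player. We fix reach parameters and set $D=m/p$.
\end{definition}

The number $D$ does not depend on the rewards or the discount factor. For example, if $\mathcal P(s'\mid s,a,u)\ge c/n$ for all arguments, then we can take $D=n/c$. In general we have the following bound, which involves only the hidden transitions.

\begin{lemma}\label{lem:reach}
Let $P_{\min}$ be the smallest positive value of $\mathcal P(s'\mid s,a,u)$, and let $\alpha=P_{\min}/(2|\mathcal A||\mathcal U|)$. Then $m=\lceil n\alpha^{-n}\rceil$ and $p=\alpha^n/n$ are reach parameters.
\end{lemma}

The difficulty in bounding $\Delta_l$ is as follows. Each player has a good policy for a starting state of its own choice. Assumption \ref{as:erg} lets us bring these two plays to a common state, but only on an event of probability $p$ that neither player observes. A guarantee in expectation says little about such an event. The next lemma shows that a guarantee at all stopping times does survive the conditioning, provided that rewards are averaged over many time scales.

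\begin{lemma}\label{lem:scale}
Let $m,J\ge1$ and $K\ge2$ be integers, and let $L=mK^J$. For $1\le j\le J$, let $I_j$ be the set of integers in $[m(K^{j-1}-1),\,m(K^j-1))$. Put $w_t=1/(J|I_j|)$ for $t\in I_j$, and $w_t=0$ for all other $t$.

Let $(\mathcal F_t)$ be a filtration, let $\xi_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and let $x\in[0,1]$. Suppose that $\E\sum_{t<\kappa}(\xi_t-x)\ge0$ for every stopping time $\kappa$ with $1\le\kappa\le L$. Then, for every $t_0\in\{1,\ldots,m\}$ and every event $E$ with $\Prob(E)\ge p$,
\[
\E\Big[\sum_tw_t\,\xi_{t_0+t}\ \Big|\ E\Big]\ \ge\ x-\frac1{p(K-1)}-\sqrt{\frac{\log(1/p)}{2J}} .
\]
The event $E$ need not belong to any $\mathcal F_t$.
\end{lemma}

We can now state our main result.

\begin{theorem}\label{thm:game}
Suppose that Assumptions \ref{as:reward} and \ref{as:erg} hold. For every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:game}
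\Delta_l\le\epsilon l\qquad\text{whenever}\qquad l\ge(10D/\epsilon)^{35\,\epsilon^{-2}\log(2D)} .
\end{equation}
Consequently, $g$ is the uniform value from every initial distribution. For such $l$, each player has an $l$-window policy that guarantees $g$ to within $\epsilon$. For every $\gamma$, the agent also has an $l$-window policy that loses at most $3\epsilon$ per step.
\end{theorem}

These guarantees hold against opponents with unlimited memory. The long-run guarantees hold even against an opponent who knows $s_0$, so no initial private information changes the value.

For a single agent, the rate can be improved substantially. The tool is a deterministic inequality. It says that if a path rises far, then bets placed at all times along it, each abandoned at its first loss, earn a quadratic amount in total.

\begin{lemma}\label{lem:path}
Let $X_0=0,X_1,\ldots,X_k$ have increments in $[-1,1]$. For $t<k$, let $\sigma_t$ be the first $i>t$ with $X_i<X_t$, or $k$ if there is none. Then $X_{\sigma_t}-X_t\ge-1$, and
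\[
\sum_{t<k}\big(X_{\sigma_t}-X_t+1\big)\ \ge\ \tfrac12\max(X_k,0)^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:pomdp}
In a POMDP satisfying Assumptions \ref{as:reward} and \ref{as:erg}, we have $\Delta_l\le7\sqrt{Dl}$ for all $l\ge1$. Hence, for every $\gamma$ and $\boldsymbol\pi_0$, some $l$-window policy $\mu$ satisfies
\[
V^*_\gamma-V^\mu_\gamma\ \le\ \frac{21}{1-\gamma}\sqrt{\frac Dl}.
\]
Conversely, for all $l\ge n\ge2$, there is such a POMDP with $D=2n$ and $\Delta_l\ge\sqrt{Dl}/46$.
\end{theorem}

The factor $1/(1-\gamma)$ is the scale of the value itself, so the loss per step does not depend on the horizon. When the filter is uniformly stable and $\gamma$ is fixed, the exponential bound of \cite{aes} decays faster in $l$. Theorem \ref{thm:pomdp} applies when the filter is unstable, and it remains informative as $\gamma\to1$.

The two theorems also remove the undecidability in Theorem \ref{thm:prior}.

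\begin{corollary}\label{cor:compute}
Under Assumptions \ref{as:reward} and \ref{as:erg}, the uniform value of a game with rational data can be computed to any accuracy $\epsilon$. For a POMDP with given reach parameters, this takes space polynomial in the input size and $D/\epsilon$.
\end{corollary}

\subsection{A Policy Optimization Algorithm that Learns from One Trajectory}

We now suppose that the agent knows only $\mathcal A$, $\mathcal Y$ and $\hat r$. Algorithm \ref{alg:main} divides time into blocks of length $l$ and clears its window at the start of each block. The environment is never reset, so the state at the start of a block depends on all earlier play. This causes no difficulty, because the policy that attains $\Vlo_l$ is good from every state.

\begin{algorithm}[ht]
\caption{Softmax Policy Optimization on Windows}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} window length $l$, number of blocks $M$, stepsize $\eta$
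\State Set $Q(B,a)=0$ for all histories $B$ of length less than $l$ and all $a\in\mathcal A$
\For{$i=1,\ldots,M$}
\State Let $\mu_i(a\mid B)\propto\exp(\eta Q(B,a))$ and set $B_0=\{\}$
\For{$t=0,\ldots,l-1$}
\State Play $a_t\sim\mu_i(\cdot\mid B_t)$ and record $q_t=\mu_i(a_t\mid B_t)$
\State Observe $y_{t+1}$ and append: $B_{t+1}=B_t\,\|\,\{a_t,y_{t+1}\}$
\EndFor
\State $\delta\gets-\big(1-\frac1l\sum_{t<l}\hat r(y_{t+1})\big)\big/\prod_{t<l}q_t$
\For{$t=l-1,\ldots,0$}
\State $Q(B_t,a_t)\gets Q(B_t,a_t)+\delta$
\State $\delta\gets\eta^{-1}\log\big(1-q_t+q_te^{\eta\delta}\big)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Only visited entries need to be stored, and each time step costs $O(|\mathcal A|)$ arithmetic operations. We measure performance by the regret
\[
\mathcal R_T=\Vup_T-\E R_T ,
\]
where $R_T$ is the reward collected while learning. Note that $\Vup_T\ge gT$. In a POMDP, $\Vup_T$ is the reward of an agent who knows the model, chooses $s_0$, and remembers everything.

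\begin{theorem}\label{thm:regret}
Let $T=Ml$ and $\eta=\sqrt{2|\mathcal Y|^l\log|\mathcal A|/M}$. Under Assumption \ref{as:reward}, for every initial state and every opponent, Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:regret}
\mathcal R_T\le T\,\frac{\Delta_l}{l}+\sqrt{2Tl\,(|\mathcal A|^2|\mathcal Y|)^l\log|\mathcal A|}.
\end{equation}
\end{theorem}

Choose $l=\lceil\log T/(2\log(|\mathcal A|^2|\mathcal Y|))\rceil$, and play arbitrarily in an incomplete last block. The second term is then $O(T^{3/4}\sqrt{\log T})$. By Theorem \ref{thm:game}, we get $\mathcal R_T=o(T)$ in every ergodic game, without knowing $n$ or $D$. If both players learn independently in this way, their expected average reward tends to $g$.

For a POMDP with a known number of states, a smaller policy class gives a polynomial rate.

\begin{corollary}\label{cor:poly}
Let $d=n^2|\mathcal A||\mathcal Y|$. Given $n$ and $T$, a single algorithm achieves $\mathcal R_T=O(T^{1-1/(4d+4)}\sqrt{\log T})$ in every POMDP satisfying Assumptions \ref{as:reward} and \ref{as:erg}. The constant depends only on $d$ and $D$.
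\end{corollary}

Finally, Algorithm \ref{alg:main} does not need to know in which part of the state space it operates. This lets us replace Assumption \ref{as:erg} by persistent exploration, which \cite{aes} also requires of its policies.

\begin{corollary}\label{cor:noise}
Take any finite game satisfying Assumption \ref{as:reward}. Suppose that, at each step, each player's action is independently replaced by a uniformly random one with a fixed positive probability. Then the resulting game has a uniform value from every $\boldsymbol\pi_0$. Window policies guarantee this value to any accuracy, and for rational data it can be computed to any accuracy.
\end{corollary}

\section{Conclusion}
Reward feedback and connectivity of the hidden dynamics make finite windows nearly optimal at every horizon, with no assumption on the filter. The same hypotheses give a computable uniform value in zero-sum games with private observations, and a model-free algorithm attains it.

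Several questions remain open. We do not know whether the window length in Theorem \ref{thm:game} can be made polynomial in $1/\epsilon$. The parameter $D$ can be exponential in the number of states. Algorithm \ref{alg:main} is tabular, and its regret bound is exponential in $l$, so extending it to function approximation is a natural next step.

\appendix
\section{Omitted Proofs}\label{app:proofs}

Let $\kappa$ be a bounded stopping rule of either player. The event $\{\kappa>t\}$ is determined by the full past at time $t$, so Assumption \ref{as:reward} gives
\begin{equation}\label{eq:wald}
\E\sum_{t<\kappa}\hat r_t=\E\sum_{t<\kappa}\check r_t=\E R_\kappa .
\end{equation}

\subsection{Proof of Lemma \ref{lem:window}}
Let $\mu_t$ and $\nu_t$ attain $\Vlo_t$ and $\Vup_t$. To \emph{repeat} such a policy is to restart it with an empty history every $t$ steps. Playing repeated $\mu_t$ against repeated $\nu_k$ for $tk$ steps gives $k\Vlo_t\le t\Vup_k$. Hence $\Vlo_t\le gt\le\Vup_t$. It follows that
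\[
\Vlo_t\ge gt-\Delta_l\quad\text{and}\quad\Vup_t\le gt+\Delta_l\qquad\text{for }t\le l .
\]

\textbf{Part (a).} Let $\bar\mu$ repeat $\mu_l$. Each complete block earns at least $gl-\Delta_l$ in expectation. Now consider the first $k<l$ steps of a block. The opponent could switch to $\nu_{l-k}$ after these steps, so their expected reward is at least
\[
\Vlo_l-\Vup_{l-k}\ge gk-2\Delta_l .
\]
Summing over the blocks proves the first inequality. The second is symmetric.

\textbf{Part (b).} Put $\lambda=1-\gamma$ and $e_l=\Delta_l/l+2\lambda\Delta_l$. We have $\lambda\sum_{t\ge0}\gamma^tr_t=\lambda^2\sum_{t\ge1}\gamma^{t-1}R_t$. By (a), the expectation of this quantity is at least $g-e_l$ under $\bar\mu$, and at most $g+e_l$ under $\bar\nu$.

Let $\mu$ follow an optimal discounted policy $\mu^*$ for $l$ steps and then start $\bar\mu$. This is an $l$-window policy. Given $\nu$, let $\nu'$ follow $\nu$ for $l$ steps and then start $\bar\nu$. The plays $(\mu,\nu)$ and $(\mu^*,\nu')$ agree for $l$ steps, and the second earns at least $V^*_\gamma$. Therefore
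\[
\lambda(V^*_\gamma-V^\mu_\gamma)\le2\gamma^le_l\le\frac{2\Delta_l}{l}\,(1+2\lambda l)\exp(-\lambda l)\le\frac{3\Delta_l}{l}.
\]

\textbf{Part (c).} The agent keeps the clock in its own actions. Fix two distinct actions $\mathsf a$ and $\mathsf b$. A \emph{frame} begins with $l+1$ copies of $\mathsf a$. It continues with $N$ segments, each consisting of $\mathsf b$ followed by a fresh run of $\mu_l$, and it ends with $\mathsf b$. Its length is $F=(N+1)(l+1)+1$.

When frames are repeated, $l+1$ consecutive copies of $\mathsf a$ occur only at the start of a frame. A window of length $2F$ therefore determines the position within the frame. A shorter history determines it by its length. So this is a stationary $2F$-window policy. It guarantees
\[
\frac{N\Vlo_l}{F}\ge\frac{\Vlo_l}{l}-\frac{F-Nl}{F}\ge g-\frac{\Delta_l}{l}-\frac1{N+1}-\frac1{l+1}. \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:reach}}
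By symmetry, suppose that the agent is seeded and the opponent acts uniformly. Put $f(s,a)=\frac1m\sum_{t=1}^m\Prob(s_t=s,a_t=a)$ and $f(s)=\sum_af(s,a)$. For each $s$, choose $a_s$ with $f(s,a_s)\ge f(s)/|\mathcal A|$. If $\mathcal P(s'\mid s,a_s,u)>0$ for some $u$, then
\begin{equation}\label{eq:flow}
f(s')\ge\frac1m\sum_{t=1}^m\Prob(s_{t+1}=s')-\frac1m\ge2\alpha f(s)-\frac{\alpha^n}{n}.
\end{equation}
The sets $C_k=\{s:f(s)\ge\alpha^k/n\}$ are nonempty and increase with $k\ge0$. So $C_k=C_{k+1}$ for some $k\le n-1$. By \eqref{eq:flow}, the action $a_s$ leads from any $s\in C_k$ into $C_{k+1}$, whatever the opponent does. Hence $C_k$ is a dominion of the agent, and $f\ge p$ on it. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:scale}}
Put $\tau_j=t_0+m(K^j-1)$, so that $1\le\tau_j\le mK^j\le L$ for $0\le j\le J$. For $1\le j\le J$, define
\[
\bar\xi_j=\frac1{|I_j|}\sum_{t\in I_j}\xi_{t_0+t},\qquad c_j=\E[\bar\xi_j\mid\mathcal F_{\tau_{j-1}}].
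\]
Fix $j$. Let $\kappa=\tau_j$ if $c_j<x$, and let $\kappa=\tau_{j-1}$ otherwise. This is a stopping time, so the hypothesis gives
\[
0\le\E\sum_{t<\kappa}(\xi_t-x)\le\tau_{j-1}-|I_j|\;\E\max(x-c_j,0).
\]
Since $|I_j|=mK^{j-1}(K-1)$, we obtain $\E\max(x-c_j,0)\le1/(K-1)$. Therefore
\begin{equation}\label{eq:drift}
\E[x-c_j\mid E]\le\frac1{p(K-1)}.
\end{equation}

Next, let $Z=\frac1J\sum_j(c_j-\bar\xi_j)$. The terms $c_j-\bar\xi_j$ are martingale differences for $(\mathcal F_{\tau_j})$, and each lies conditionally in an interval of length one. Hoeffding's lemma gives $\E e^{\theta Z}\le e^{\theta^2/(8J)}$. By Jensen's inequality, for every $\theta>0$,
\[
e^{\theta\E[Z\mid E]}\le\E[e^{\theta Z}\mid E]\le p^{-1}e^{\theta^2/(8J)}.
\]
Optimizing over $\theta$ yields $\E[Z\mid E]\le\sqrt{\log(1/p)/(2J)}$. The lemma follows from this bound, \eqref{eq:drift}, and the identity
\[
x-\sum_tw_t\,\xi_{t_0+t}=\frac1J\sum_j(x-c_j)+Z. \tag*{$\square$}
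\]

\subsection{Proof of Theorem \ref{thm:game}}
Set $K=1+\lceil8D/\epsilon\rceil$, $J=\lceil32\epsilon^{-2}\log(2D)\rceil$ and $L=mK^J$. Since $1/p\le D$, each of the two error terms in Lemma \ref{lem:scale} is at most $\epsilon/8$.

\medskip
\textbf{Step 1: two stopping games.} For $x\in[0,1]$, consider two finite matrix games with payoff $\E[R_\kappa-x\kappa]$, where $1\le\kappa\le L$.
\begin{itemize}
\item In the first game, the agent chooses the initial state and a deterministic $L$-step policy. The opponent chooses a deterministic $L$-step policy and its own stopping rule $\kappa$.
\item In the second game, the opponent chooses the initial state and a policy. The agent chooses a policy and its own stopping rule $\kappa$.
\end{itemize}
Let $W^+(x)$ and $W^-(x)$ be their values in mixed strategies. Both functions are continuous, nonnegative at $0$, and nonpositive at $1$. Choose $x^+,x^-\in[0,1]$ with $W^+(x^+)=W^-(x^-)=0$.

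Let the opponent play in cycles. In each cycle it draws a fresh policy and stopping rule from its optimal strategy for $W^+(x^+)$, and follows that policy until the rule stops. Given the full past at the start of a cycle, the expected sum of $r_i-x^+$ over the cycle is at most zero.

Fix $t$, and let $t'$ be the end of the last cycle that starts before time $t$. Then $t\le t'\le t+L$. Summing over these cycles gives $\E[R_{t'}-x^+t']\le0$ for every initial state and every agent policy. Hence $\Vup_t\le x^+t+L$. The symmetric argument with $W^-(x^-)$ gives $\Vlo_t\ge x^-t-L$. Thus
\begin{equation}\label{eq:sandwich}
\Vup_t-\Vlo_t\le(x^+-x^-)\,t+2L\qquad\text{for all }t.
\end{equation}

We now use the other optimal strategy in each game. These are seeded policies $\mu^+$ of the agent and $\nu^-$ of the opponent. For stopping rules with $1\le\kappa\le L$, they satisfy
\begin{align}
\E^{\mu^+,\nu}[R_\kappa-x^+\kappa]&\ge0\quad\text{for every policy $\nu$ and rule $\kappa$ of the opponent},\label{eq:plus}\\
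\E^{\mu,\nu^-}[R_\kappa-x^-\kappa]&\le0\quad\text{for every policy $\mu$ and rule $\kappa$ of the agent}.\label{eq:minus}
\end{align}

\textbf{Step 2: a common continuation.} Play $\mu^+$ against uniform actions. In a separate play, use $\nu^-$ against uniform actions. By Definition \ref{def:reach} and Assumption \ref{as:erg}, there are a state $s^\circ$ and times $t^+,t^-\in\{1,\ldots,m\}$ with the following properties. The event $E^+=\{s_{t^+}=s^\circ\}$ has probability at least $p$ in the first play. The event $E^-=\{s_{t^-}=s^\circ\}$ has probability at least $p$ in the second.

Define an agent policy $\mu^\circ$ as follows. Privately draw a deterministic policy and an agent history of length $t^+$ from their joint law in the first play, conditioned on $E^+$. Then continue that policy as though this history had already occurred. Define $\nu^\circ$ in the same way from the second play and $E^-$. These are legitimate policies, since the conditioning only determines the law of a private random draw. With the weights of Lemma \ref{lem:scale}, put
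\[
v^\circ=\E_{s^\circ}^{\mu^\circ,\nu^\circ}\Big[\sum_tw_tr_t\Big].
\]

\textbf{Step 3: comparing $v^\circ$ with $x^+$ and $x^-$.} Let the agent use $\mu^+$. Let the opponent act uniformly for $t^+$ steps, discard its history, and then start $\nu^\circ$ with fresh randomness. In this play, $E^+$ has probability at least $p$. Given $E^+$, the state at time $t^+$ is $s^\circ$, the agent's continuation has the law of $\mu^\circ$, and the opponent's continuation is an independent copy of $\nu^\circ$. By Assumption \ref{as:reward},
\[
\E\Big[\sum_tw_t\,\check r_{t^++t}\ \Big|\ E^+\Big]=v^\circ .
\]
Let $\mathcal F_t$ be generated by the opponent's entire history, and let $\xi_t=\check r_t$. By \eqref{eq:wald} and \eqref{eq:plus}, the hypothesis of Lemma \ref{lem:scale} holds with $x=x^+$. We conclude that $v^\circ\ge x^+-\epsilon/4$.

Next, let the opponent use $\nu^-$. Let the agent act uniformly for $t^-$ steps and then start $\mu^\circ$ afresh. Given $E^-$, the continuation is again the play of $(\mu^\circ,\nu^\circ)$ from $s^\circ$. By \eqref{eq:wald} and \eqref{eq:minus}, Lemma \ref{lem:scale} applies to the agent's filtration with $\xi_t=1-\hat r_t$ and $x=1-x^-$. It gives $v^\circ\le x^-+\epsilon/4$. Hence $x^+-x^-\le\epsilon/2$.

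\medskip
\textbf{Step 4: conclusion.} By \eqref{eq:sandwich}, $\Delta_l\le\epsilon l/2+2mK^J$. Since $K\ge4m/\epsilon$, this is at most $\epsilon l$ whenever $l\ge K^{J+1}$. The bounds $K\le10D/\epsilon$ and $J+1\le35\epsilon^{-2}\log(2D)$ now give \eqref{eq:game}. The remaining claims follow from Lemma \ref{lem:window}(a) and (b). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:path}}
We have $X_{\sigma_t-1}\ge X_t$, and so $X_{\sigma_t}-X_t\ge-1$. In particular, every term in the sum is nonnegative.

Suppose that $X_k>0$. For each integer $j$ with $0\le j<X_k$, let $t_j$ be the last time at which the path is at most $j$. Then $t_j<k$ and $X_{t_j}\in(j-1,j]$, so these times are distinct. The path stays above $j$ after $t_j$, so $\sigma_{t_j}=k$. The sum is therefore at least
\[
\sum_{0\le j<X_k}(X_k-j)\ge\int_0^{X_k}(X_k-v)\,dv=\tfrac12X_k^2. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:pomdp}}
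Since $\Delta_l\le l$, we may assume that $l\ge D$.

\medskip
\textbf{Step 1: the recurrent set.} In a POMDP, the dominions of the opponent are the nonempty sets that are closed under all actions. These are also dominions of the agent. By Assumption \ref{as:erg}, any two of them intersect, so there is a smallest one, $\mathcal C$. Definition \ref{def:reach} has two consequences.
\begin{itemize}
\item A \emph{probe} takes uniformly random actions for a number of steps that is uniform on $\{1,\ldots,m\}$. From any state, it ends at any given state of $\mathcal C$ with probability at least $p$.
\item Every dominion of the agent meets $\mathcal C$. Hence, from any state and under any policy, the state is in $\mathcal C$ after $m$ steps with probability at least $p$. The expected time to enter $\mathcal C$ is thus at most $D$.
\end{itemize}

\textbf{Step 2: attainable rates.} For $x\in[0,1]$, write $X^x_t=\sum_{i<t}(\hat r_i-x)$. Call $x$ \emph{attainable} if there are a state $s^\circ\in\mathcal C$, a deterministic policy, and a stopping rule $\kappa\le l$ such that
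\begin{equation}\label{eq:trial}
X^x_\kappa\ge-1\ \text{ for every observation sequence},\qquad \E_{s^\circ}[X^x_\kappa+1]\ge2D .
\end{equation}
There are finitely many such triples, so the set of attainable rates is closed. It does not contain $1$. Let $x^*$ be its largest element, or $0$ if it is empty.

\medskip
\textbf{Step 3: the upper bound.} We claim that, for every initial state, every policy, and every stopping rule $\kappa\le l$,
\begin{equation}\label{eq:upper}
\E X^{x^*}_\kappa\le D+2\sqrt{Dl}.
\end{equation}
It suffices to treat deterministic policies. Fix $x\in(x^*,1]$, and first suppose that $s_0\in\mathcal C$. Apply Lemma \ref{lem:path} to the path $X^x_0,\ldots,X^x_\kappa$.

Condition on the full past at a time $t<\kappa$. Then $s_t\in\mathcal C$. The continuation of the policy, with the stopping rule $\sigma_t-t$, satisfies the first condition in \eqref{eq:trial}. Since $x$ is not attainable, it violates the second. So the conditional expectation of $X^x_{\sigma_t}-X^x_t+1$ is less than $2D$. Summing over $t$ gives
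\[
\tfrac12\,\E\max(X^x_\kappa,0)^2\le2Dl,
\]
and hence $\E X^x_\kappa\le2\sqrt{Dl}$.

For a general initial state, the steps before entering $\mathcal C$ add at most $D$ in expectation. Letting $x\downarrow x^*$ proves \eqref{eq:upper}. By \eqref{eq:wald},
\[
\Vup_t\le x^*t+D+2\sqrt{Dl}\qquad\text{for }t\le l.
\]

\textbf{Step 4: the lower bound.} We claim that
\begin{equation}\label{eq:lower}
\Vlo_t\ge x^*t-m-D-2\sqrt{Dl}.
\end{equation}
This is trivial if $x^*=0$. Otherwise $x^*$ is attainable. Let the agent play in cycles, each consisting of a probe followed by the stopped policy in \eqref{eq:trial}.

The probe lowers $X^{x^*}$ by at most $m$, and it ends at $s^\circ$ with probability at least $p$. The stopped policy loses at most $1$ from any state. Given the full past at the start of a cycle, the expected increase of $X^{x^*}$ over the cycle is therefore at least
\[
-m-1+2Dp=m-1\ge0 .
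\]
So the cycles that start before time $t$ have a nonnegative total expected increase.

After time $t$, the last of these cycles contains at most $m$ probe steps, followed by a stopped policy of length at most $l$. By \eqref{eq:upper}, this part contributes at most $m+D+2\sqrt{Dl}$ in expectation. Removing it proves \eqref{eq:lower}.

Combining the two bounds gives $\Delta_l\le3D+4\sqrt{Dl}\le7\sqrt{Dl}$. The discounted bound follows from Lemma \ref{lem:window}(b). The converse is proved in Appendix \ref{app:tight}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:compute}}
Lemma \ref{lem:reach} and Theorem \ref{thm:game} give an explicit $l$ with $0\le\Vup_l/l-g\le\epsilon$. The number $\Vup_l$ is the value of a finite rational matrix game, so it can be computed by linear programming.

For a POMDP, we may take $l=\lceil49D/\epsilon^2\rceil$. Then $\Vup_l$ is the largest optimal $l$-step value over the $n$ initial states. A depth-first recursion over histories, carrying unnormalized beliefs, computes it in space polynomial in $l$ and the input size. \hfill$\square$

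\subsection{Proof of Theorem \ref{thm:regret}}
Let $\Pi$ be the set of maps from histories of length less than $l$ to $\mathcal A$. Then $\log|\Pi|\le(|\mathcal A||\mathcal Y|)^l\log|\mathcal A|$. Write $\psi\sim B$ if $\psi\in\Pi$ prescribes every action in the history $B$. Let $\mu_i(B)$ be the product of the probabilities that $\mu_i$ gives to these actions.

Let $B^i$ be the history of block $i$. Let $\ell_i=1-\frac1l\sum_t\hat r_t\in[0,1]$ be its loss, where the sum is over the block. Define
\[
\hat\ell_i(\psi)=\frac{\ell_i\,\mathbb I[\psi\sim B^i]}{\mu_i(B^i)},\qquad
\omega_i(\psi)\propto\exp\Big(-\eta\sum_{j<i}\hat\ell_j(\psi)\Big).
\]

\textbf{The algorithm implements $\omega_i$.} For $B$ of length $l$, put $G(B)=\exp\big(-\eta\sum_{j<i:\,B^j=B}\ell_j/\mu_j(B)\big)$. For shorter $B$, put
\[
G(B,a)=\prod_yG(B\,\|\,\{a,y\}),\qquad G(B)=\frac1{|\mathcal A|}\sum_aG(B,a).
\]
Under the uniform distribution on $\Pi$, the choices in disjoint subtrees are independent. The exponential weight also factors over these subtrees. Hence $\omega_i(\psi(B)=a\mid\psi\sim B)\propto G(B,a)$.

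We check by induction on $i$ that $G(B,a)=e^{\eta Q(B,a)}$. Both sides equal $1$ initially. A block changes $G$ only along its own history. Multiplying $G(B_t,a_t)$ by $e^{\eta\delta}$ multiplies $G(B_t)$ by $1-q_t+q_te^{\eta\delta}$, which is the backward update in Algorithm \ref{alg:main}. This completes the induction, and it follows that $\omega_i(\psi\sim B)=\mu_i(B)$.

\medskip
\textbf{Regret.} The last identity gives $\sum_\psi\omega_i(\psi)\hat\ell_i(\psi)=\ell_i$ and $\sum_\psi\omega_i(\psi)\hat\ell_i(\psi)^2\le1/\mu_i(B^i)$. We use $e^{-v}\le1-v+v^2/2$ for $v\ge0$ and telescope the logarithm of the total weight. For every $\psi$, this yields
\begin{equation}\label{eq:hedge}
\sum_{i=1}^M\ell_i-\sum_{i=1}^M\hat\ell_i(\psi)\le\frac{\log|\Pi|}{\eta}+\frac\eta2\sum_{i=1}^M\frac1{\mu_i(B^i)}.
\end{equation}

Condition on the full past at the start of block $i$. The probability that $B^i=B$ is $\mu_i(B)P_i(B)$, where $P_i(B)$ is the probability of the observations in $B$ when the agent plays the actions in $B$. For each fixed action sequence, $P_i$ sums to one. Thus the conditional mean of $1/\mu_i(B^i)$ is $|\mathcal A|^l$. Also, the conditional mean of $\hat\ell_i(\psi)$ is the expected loss of $\psi$ from the current state against the opponent's continuation.

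Average $\psi$ over the mixture that attains $\Vlo_l$. This expected loss is then at most $1-\Vlo_l/l$. Taking expectations in \eqref{eq:hedge}, substituting $\eta$, and multiplying by $l$ gives
\[
M\Vlo_l-\E R_T\le l\sqrt{2M(|\mathcal A|^2|\mathcal Y|)^l\log|\mathcal A|}.
\]
Finally, $\Vup_T\le M\Vup_l\le M\Vlo_l+M\Delta_l$, because the opponent can repeat the policy that attains $\Vup_l$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:poly}}
Let $N=n|\mathcal Y|l^2$. Consider all kernels $\mathcal P(s',y\mid s,a)$ whose entries are multiples of $1/N$, with rewards given by $\hat r$. Their number $k$ is at most $(N+1)^d$. For each of them, take a policy that attains its value $\Vlo_l$.

One of these kernels is within total variation $l^{-2}$ of the true kernel in every row. Under that kernel, every expected $l$-step reward is within $1$ of the true one. Its policy therefore earns at least $\Vlo_l-2$ from every state of the true POMDP.

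Run Exp3 \cite{auer} over the $k$ policies, choosing one per block. The argument from \eqref{eq:hedge} onward applies, with $\log k$ in place of $\log|\Pi|$ and $k$ in place of $|\mathcal A|^l$. Allowing for an incomplete last block, it gives
\[
\mathcal R_T\le\frac Tl\big(7\sqrt{Dl}+2\big)+\sqrt{2Tlk\log k}+l .
\]
Since $k=O(l^{2d})$, the choice $l=\lceil T^{1/(2d+2)}\rceil$ proves the claim. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:noise}}
Absorb the noise into the kernel and the reward. Assumption \ref{as:reward} still holds, and the set of possible next states no longer depends on the actions. The dominions of either player are then exactly the nonempty closed sets. Let $C_1,\ldots,C_k$ be the minimal ones. The game restricted to $C_i$ satisfies Assumption \ref{as:erg}, so it has a uniform value $g_i$.

Fix $\epsilon\in(0,1]$. Choose $l$ so that $\Delta_l\le\epsilon l$ in every restricted game. Then choose a multiple $L$ of $l$ so that the second term of \eqref{eq:regret}, with $T=L$, is at most $\epsilon L$ for both players.

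An $L$-step run of Algorithm \ref{alg:main} is a policy that does not depend on $i$. From any state in $C_i$, it earns at least $(g_i-2\epsilon)L$ in expectation. Symmetrically, the opponent has one $L$-step policy that concedes at most $(g_i+2\epsilon)L$ in each $C_i$. If $|\mathcal U|=1$, the latter follows directly from $\Vup_L\le(L/l)\Vup_l$.

From any state and under any policies, the state enters $\bigcup_iC_i$ within $n$ steps with probability at least $P_{\min}^n$. So we can choose $h$ such that $s_h\in\bigcup_iC_i$ with probability at least $1-\epsilon$ under all policies. Let $v$ be the value of the $h$-step game from $\boldsymbol\pi_0$ whose payoff is $g_i$ if $s_h\in C_i$, and $0$ otherwise.

Each player can play this game optimally and then repeat its $L$-step policy. These policies have window $\max(h,L)$. The agent's policy guarantees $v-2\epsilon$, and the opponent's guarantees $v+3\epsilon$. Since $\epsilon$ is arbitrary, the uniform value exists and lies between these two numbers. By Corollary \ref{cor:compute}, each $g_i$ can be approximated, and hence so can $v$. \hfill$\square$

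\section{Sharpness of the Bound and the Assumptions}\label{app:examples}

\subsection{An Example Attaining the Rate in Theorem \ref{thm:pomdp}}\label{app:tight}
We adapt the bandit lower bound of \cite{auer}. Let $l\ge n\ge2$, $\mathcal S=\{1,\ldots,n\}$ and $\beta=\frac18\sqrt{n/l}$. There are $2n$ actions, and the observation is the reward sample.
\begin{itemize}
\item An action $a\le n$ leaves the state unchanged. It gives a Bernoulli reward with mean $\frac12+\beta\,\mathbb I[a=s]$.
\item Each of the other $n$ actions redraws the state uniformly and gives reward zero.
\end{itemize}
Every singleton is a dominion of the agent, and $\mathcal S$ is the only closed set. So both assumptions hold, and $m=1$, $p=1/(2n)$ are reach parameters. The filter stability condition of \cite{aes} fails, because the first $n$ actions preserve point-mass beliefs.

Clearly $\Vup_l=l(\frac12+\beta)$. To bound $\Vlo_l$, fix a policy and let $s_0$ be uniform. Let $\Prob$ be the law of the first $l$ steps, including the states, and let $\Prob_0$ be the same law with $\beta=0$. Under $\Prob_0$, the state $s_t$ is uniform and independent of the agent's history, so $\Prob_0(a_t=s_t)\le1/n$. The chain rule gives
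\[
\mathrm{KL}(\Prob_0\,\|\,\Prob)\le-\frac{l}{2n}\log(1-4\beta^2)\le\frac{4\beta^2l}{n}=\frac1{16}.
\]
By Pinsker's inequality, $\Prob(a_t=s_t)\le\frac1n+\frac1{\sqrt{32}}\le\frac34$. Hence $\Vlo_l\le l(\frac12+\frac34\beta)$, and
\[
\Delta_l\ge\frac{\beta l}{4}=\frac{\sqrt{nl}}{32}\ge\frac{\sqrt{Dl}}{46}.
\]

\subsection{Counterexamples}
\textbf{Without Assumption \ref{as:erg}.} Take any transitions for which the agent and the opponent have disjoint dominions $C$ and $C'$. Let the reward be $\mathbb I[s\in C]$, and let both players observe the reward and the next state. The player who chooses the initial state can stay in its own dominion forever. So $\Vup_l=l$ and $\Vlo_l=0$. Together with Theorem \ref{thm:game}, this gives a characterization: a transition kernel has $\Delta_l=o(l)$ for all rewards and sensors satisfying Assumption \ref{as:reward} if and only if it satisfies Assumption \ref{as:erg}.

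\medskip
\noindent\textbf{Without Assumption \ref{as:reward}.} Consider a POMDP with states $\{1,2\}$ and no observations. Actions $1$ and $2$ preserve the state and pay $\mathbb I[a=s]$. A third action redraws the state uniformly and pays nothing. Assumption \ref{as:erg} holds. An agent who knows $s_0$ earns $1$ per step, while from the uniform distribution no policy earns more than $\frac12$ per step in expectation. So $\Delta_l\ge l/2$, and the long-run value depends on the initial information.

\end{document}
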